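# Convolutional Neural Networks on Manifolds: The Cost of Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold neural networks are defined by heat diffusion in continuous time, but they are implemented with $K$ equally spaced diffusion taps per layer. We determine how much accuracy this step loses when the signal is the only input. In the worst case over closed manifolds of any fixed dimension $d\ge2$ and over unit-norm signals, networks with arbitrary width and Lipschitz nonlinearities approximate a manifold filter exactly as well as linear networks with the same depth $L$, taps $K$ and gain bound $B$. For $B\ge3$ and large $LK$, the optimal error is governed by $R=LK^2\min\{L,\ln(BLK)\}$. With a fixed sampling interval $T$ and a regular, normalized impulse response $\tilde h$ with $\tilde h(0)\neq0$, it is asymptotic to $|\tilde h(0)|T/(2\ln R)$. With the best interval and $\tilde h(t)=e^{-t}$, it has order $(\ln R)/R$. For bounded gain, the fixed-interval law holds with the same constant on every individual closed manifold.

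**Index Terms.** Manifold neural networks, time discretization, lower bounds

## I. Introduction

Convolutional architectures are now routinely applied to point clouds, meshes and sensor networks. When such data lie on a manifold, it is useful to define the network on the manifold and to regard each graph implementation as an approximation of it.

Wang, Ruiz and Ribeiro [1] build manifold neural networks (MNNs) from filters that integrate the heat flow against an impulse response. They return to graph neural networks in two steps. The first samples the manifold and comes with a convergence statement. The second samples time at a unit interval and keeps $K$ taps, and its error is not analyzed. One might hope that training removes this error, since a deep network can use its nonlinearities to move information between frequencies.

In this paper we find how far the second step can be improved by any choice of coefficients, width and Lipschitz nonlinearities. Our main result is that, in the worst case over manifolds of a fixed dimension $d\ge2$, nonlinearities do not help at all in approximating a filter. We then solve the remaining linear problem asymptotically. At the unit interval of [1], error $\epsilon$ on all unit-norm signals requires
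$$LK\ge\exp\big((1-o(1))\,|\tilde h(0)|/(4\epsilon)\big)$$
for every impulse response satisfying Assumption 1 below. For $\tilde h(t)=e^{-t}$, tuning the interval makes the cost polynomial, and we give the sharp trade-off among depth, taps and gain. Finally, for bounded gain and a fixed interval, we construct on any given manifold one signal on which all networks of a given size fail together.

Related works [2]–[4] give rates for the discretization in space. We know of no earlier lower bound for the discretization of MNNs in time. For linear filters with unrestricted coefficients, the question belongs to classical polynomial approximation [5], [6], and the optimality of polynomial methods for linear equations is due to Nemirovsky [7]. Two recent nonlinear results are closest to ours. Najafgholizadeh and Afsharchi [8] show that, for Gaussian inputs, a single node-wise readout placed after linear filtering does not beat the best polynomial filter. Young [9] obtains depth lower bounds from the Jacobian at zero input, with constants that depend on the smoothness of the architecture. Our Theorem 1 allows nonlinearities in all layers, needs no smoothness bound, preserves the gain, and is an equality. Its proof borrows the discrete calculus of the hypercube [10] and Colin de Verdière's idea of realizing a graph Laplacian on a degenerating surface [11]. A trade-off of the form $LK^2$ is also familiar from depth-limited quantum amplitude estimation [12].

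Section II recalls manifold filters. Section III defines discrete-time MNNs and states the reduction to linear networks. Section IV gives the optimal errors, and Section V concludes. The main proofs are in the Appendix.

## II. Manifold Convolution

### A. Preliminary Definitions

A manifold $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary. Signal norms are taken in $L^2(\mu)$, where $\mu$ is the volume normalized to have mass one. The Laplace–Beltrami operator $\mathcal L$ has eigenvalues $\lambda_i\ge0$ and orthonormal eigenfunctions $\phi_i$.

A signal is *$\lambda_M$-bandlimited* if it is a finite combination of eigenfunctions with $\lambda_i\le\lambda_M$. We allow $\lambda_M=\infty$, in which case these signals are dense in $L^2(\mu)$. The letters $c,C$ denote positive constants that may change from line to line.

### B. Manifold Convolutional Filters

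**Definition 1 (Manifold filter [1]).** The filter with impulse response $\tilde h$ and its frequency response are
$$\mathbf h(\mathcal L)f=\int_0^\infty\tilde h(t)e^{-t\mathcal L}f\,dt,\qquad \hat h(\lambda)=\int_0^\infty\tilde h(t)e^{-t\lambda}dt .$$

The following assumption is in force throughout.

**Assumption 1.** The function $\tilde h$ is bounded and is continuous at $0$, with $\tilde h(0)\ne0$. Moreover $\int|\tilde h|\le1$ and $\int t|\tilde h(t)|\,dt<\infty$.

It implies
$$|\hat h|\le1,\qquad |\hat h'(\lambda)|\le \frac{C}{(1+\lambda)^2},\qquad \lim_{\lambda\to\infty}\lambda\hat h(\lambda)=\tilde h(0).\tag{1}$$
So the filter is non-amplifying and Lipschitz, as [1] requires. For a sampling interval $T>0$, we write the response in the variable $z=e^{-T\lambda}$ as
$$g(z)=\int_0^\infty\tilde h(t)z^{t/T}dt .$$
This function is continuous on $[0,1]$, with $g(0)=\hat h(\infty)=0$.

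## III. Manifold Neural Networks in Discrete Time

A bank of $K$-tap filters is a matrix polynomial $P$ of degree less than $K$, evaluated at the shift $S=e^{-T\mathcal L}$. We take $K\ge2$ and put $\|P\|=\max_{0\le z\le1}\|P(z)\|_{\rm op}$.

**Definition 2 (Discrete-time MNN).** A network $\Phi$ with $L$ layers and $K$ taps maps a scalar signal $x_0=f$ to a scalar signal $\Phi(f)=x_L$ by
$$y_l=P_l(S)x_{l-1},\qquad x_l=\sigma_l(y_l),\qquad l=1,\dots,L.$$
Each $P_l$ is a bank of $K$-tap filters. Each $\sigma_l$ is a Lipschitz map between Euclidean spaces, applied point-wise. The widths are arbitrary. The *gain* of $\Phi$ is $\prod_l\mathrm{Lip}(\sigma_l)\|P_l\|$.

The maps $\sigma_l$ may contain ReLUs, biases, perceptrons and the readout. Non-amplifying banks with 1-Lipschitz nonlinearities have gain at most $1$. If only the individual filters are non-amplifying and there are at most $F$ features per layer, the gain is at most $F^L$.

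**Definition 3 (Optimal error).** For $B\in[1,\infty]$, let
$$E(L,K,B,T)=\inf_\Phi\ \sup_{\mathcal M,f}\ \|\Phi(f)-\mathbf h(\mathcal L)f\| .$$
The infimum is over networks with $L$ layers, $K$ taps and gain at most $B$. The supremum is over $d$-dimensional manifolds and $\lambda_M$-bandlimited signals with $\|f\|=1$.

When every $\sigma_l$ is the identity, the network is a filter $p(S)$ with $p$ in the set of scalar polynomials
$$\mathcal P(L,K,B)=\Big\{P_L\cdots P_1:\ \deg P_l<K,\ \prod_l\|P_l\|\le B\Big\}.$$

**Lemma 1.** The set $\mathcal P(L,K,B)$ increases with each argument. It is preserved by substituting an affine map of $[0,1]$ into itself. For real $a,a'$,
$$a\mathcal P(L,K,B)+a'\mathcal P(L,K,B')\subset\mathcal P(L,K,|a|B+|a'|B'),$$
$$\mathcal P(L,K,B)\cdot\mathcal P(L',K,B')\subset\mathcal P(L+L',K,BB').$$
In particular it is convex and symmetric.

*Proof.* Only the sum needs an argument, and we may take $a=a'=1$ and finite gains. For $L=1$, use the triangle inequality. Otherwise rescale the factors so that the inner ones have norm at most $1$ and the outer ones have norm at most $\sqrt B$, respectively $\sqrt{B'}$. Stack the first factors in a column and the last in a row, and make the others block diagonal. ∎

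**Theorem 1 (Nonlinearities do not help).** For every $d\ge2$, $\lambda_M\in(0,\infty]$, and all $L,K,B,T$,
$$E(L,K,B,T)=\inf_{p\in\mathcal P(L,K,B)}\ \sup_{0\le\lambda<\lambda_M}\big|p(e^{-T\lambda})-\hat h(\lambda)\big|.\tag{2}$$

*Proof.* See Appendix A. ∎

Linearizing at zero input would not prove this, because the error is absolute and a network may treat small signals differently from large ones. We instead spread a unit signal over many independent coordinates, each of which is a small perturbation. The resulting manifolds depend on the network, and we impose no bound on their genus or curvature.

## IV. Limits of Discretization in Time

### A. Optimal Errors over All Manifolds

Let $d\ge2$, and define
$$R=LK^2\min\{L,\ln(BLK)\}.\tag{3}$$

**Theorem 2.** Let $\lambda_M=\infty$. The following hold as $LK\to\infty$, uniformly in $B\in[3,\infty]$.

(a) For fixed $T$ and $\tilde h$,
$$E(L,K,B,T)=(1+o(1))\,\frac{|\tilde h(0)|\,T}{2\ln R}.$$

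(b) For $\tilde h(t)=e^{-t}$, there are absolute constants such that
$$c\,\frac{\ln R}{R}\le\inf_{T>0}E(L,K,B,T)\le C\,\frac{\ln R}{R}.$$

*Proof.* See Appendix C. ∎

The two extreme cases are as follows.

| Gain | Fixed $T$, in units of $\lvert\tilde h(0)\rvert T$ | Best $T$ for $\tilde h(t)=e^{-t}$, up to constants |
|---|---|---|
| Constant $B\ge3$ | $\dfrac1{2\ln(LK^2)}$ | $\dfrac1{LK^2}+\dfrac{\ln(LK)}{(LK)^2}$ |
| Unrestricted | $\dfrac1{4\ln(LK)}$ | $\dfrac{\ln(LK)}{(LK)^2}$ |

In a deep network with bounded gain, doubling the taps is worth about as much as quadrupling the depth. Layers become as valuable as taps when the gain is exponential in $L$.

For comparison, consider the coefficients $h_k=\tilde h(k)$ of [1]. Their response tends to $\tilde h(0)$ at high frequencies, so their error is at least $|\tilde h(0)|$ for every $K$. For $\tilde h(t)=e^{-t}$, the Riemann sum $h_k=Te^{-kT}$ has error at least $\max\{T,e^{-KT}-T\}$, as the frequencies $\infty$ and $0$ show. This is at least $c(\ln K)/K$ for every $T$. By Theorem 2, one layer can achieve order $(\ln K)/K^2$ and no better.

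A finite bandwidth does not remove the exponential cost of a fixed interval.

**Proposition 1.** If $LK\ge3$, $B\ge1$ and $0\le\lambda<\lambda_M\le\infty$, then
$$2E(L,K,B,T)\ge|\hat h(\lambda)-\hat h(\lambda_M)|-4e^5Re^{-T\lambda}.$$

*Proof.* See Appendix C. ∎

Take $\lambda=\lambda_M/2$ with $\lambda_M$ large. An error below $|\tilde h(0)|/(4\lambda_M)$ then requires $R\ge c\,e^{T\lambda_M/2}/\lambda_M$.

### B. A Hard Signal on Every Manifold

For moderate gain, the fixed-interval bound needs no special geometry.

**Theorem 3.** Fix a manifold $\mathcal M$ of any dimension $d\ge1$, an impulse response $\tilde h$, an interval $T$ and $\eta>0$. For every sufficiently large $N$ there is a bandlimited signal $f$ on $\mathcal M$ with $\|f\|=1$ and the following property. Every network whose depth, taps and gain satisfy $BLK^2\le N$ has
$$\|\Phi(f)-\mathbf h(\mathcal L)f\|\ge(1-\eta)\frac{|\tilde h(0)|\,T}{2\ln N}.$$

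*Proof.* See Appendix D. ∎

The signal and its bandwidth depend on $N$ but not on the network. The bound therefore applies even to a network trained on this one input. If $B\ge3$ and $\ln B=o(\ln(LK))$, then $\ln R\sim\ln(BLK^2)$. In that range the linear networks constructed for Theorem 2(a), which work in every dimension, show that the constant is sharp on each manifold.

The lower bounds also cover the nonlinear target $\mathrm{ReLU}(\mathbf h(\mathcal L)f)$, which is a one-layer MNN of [1], up to a factor of two. Indeed, if $\Phi$ approximates it within $\epsilon$ on $\pm f$, then $\Phi(f)-\Phi(-f)$ approximates $\mathbf h(\mathcal L)f$ within $2\epsilon$. This difference is a network with the same $L$ and $K$ and at most twice the gain.

## V. Conclusion

We have reduced the worst-case approximation of a manifold filter by discrete-time MNNs to a linear problem. We have found its sharp asymptotics for a fixed interval, and its order for the best interval when $\tilde h(t)=e^{-t}$. The upper bounds use identity activations. For unrestricted gain, ReLU networks with a linear readout attain them too, since $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$.

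The rates are specific to equally spaced taps: freely placed taps approximate $1/(1+\lambda)$ with error $O(e^{-c\sqrt K})$ [13]. We have not treated additional positional inputs, or determined the optimum on a single manifold when the gain is very large.

## Appendix

### A. Proof of Theorem 1

We first prove the version of the construction in [11] that we need.

**Lemma 2.** Let $G$ be a finite connected graph with vertex set $V$, positive edge weights $w_e$ and Laplacian $\mathcal L_G$. For every $d\ge2$ there are $d$-dimensional manifolds $\mathcal M_\varepsilon$ and linear maps $u\mapsto\tilde u$ from graph signals to manifold signals such that, as $\varepsilon\to0$:

(i) $\|\tilde u\|_\infty\le\|u\|_\infty$, and $\tilde u=u(v)$ on disjoint sets $U_v$ with $\mu(U_v)\to1/|V|$;

(ii) if $\mathcal L_Gu=\lambda u$, and $\varphi$ is bounded and continuous at $\lambda$, then $\|\varphi(\mathcal L)\tilde u-\varphi(\lambda)\tilde u\|\to0$.

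*Proof.* It suffices to treat $d=2$ and then multiply by a flat torus.

For each vertex $v$, fix a compact connected surface $U_v$ of area one. Give it one boundary circle of length one for each incident edge, and a product metric near the boundary. For each edge $e$, join the two corresponding circles by a flat cylinder of length $1/(\varepsilon w_e)$. Let $dA$ and $\nabla$ refer to the resulting metric.

Choose a smooth $\vartheta>0$ that equals $1$ on every $U_v$ and has integral at most $\varepsilon$ over the cylinders. Multiply the metric by $\varepsilon\vartheta$ to obtain $\mathcal M_\varepsilon$. By conformal invariance of the energy, $\mathcal L$ is the operator of the form
$$q(\phi,\phi')=\varepsilon^{-1}\int\nabla\phi\cdot\nabla\phi'\,dA\quad\text{in }L^2(\vartheta\,dA).$$
We use this inner product for the rest of the lemma. It differs from that of $L^2(\mu)$ by a factor tending to $|V|$. Let $\tilde u$ equal $u(v)$ on $U_v$ and be affine along each cylinder. This gives (i).

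For smooth $\phi$, let $\phi_v$ be its mean on $U_v$, and let $\phi_{e,v}$ be its mean on the circle where $e$ meets $U_v$. The trace and Poincaré inequalities on the fixed surface $U_v$ give $|\phi_{e,v}-\phi_v|\le C\sqrt{\varepsilon q(\phi,\phi)}$. Hence, if $\mathcal L_Gu=\lambda u$,
$$q(\tilde u,\phi)=\sum_{e=vv'}w_e\big(u(v)-u(v')\big)(\phi_{e,v}-\phi_{e,v'})=\lambda\sum_vu(v)\phi_v+O\big(\sqrt{\varepsilon q(\phi,\phi)}\big).$$
Cauchy–Schwarz on the cylinders gives $\langle\tilde u,\phi\rangle=\sum_vu(v)\phi_v+O(\sqrt\varepsilon\|\phi\|)$. Subtracting and taking the supremum over $q(\phi,\phi)+\|\phi\|^2\le1$, we get
$$\sum_i\frac{(\lambda_i-\lambda)^2}{1+\lambda_i}\langle\tilde u,\phi_i\rangle^2\le C\varepsilon .$$
So the spectral mass of $\tilde u$ outside any neighborhood of $\lambda$ tends to zero, which proves (ii). ∎

Let $E^*$ be the right side of (2). Identity activations give $E\le E^*$. For the converse, assume $E^*>0$ and fix a network $\Phi$. Its gain $B_0\le B$ is finite.

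Mollifying $\sigma_l$ does not increase its Lipschitz constant and changes it uniformly by as little as we wish. The output then changes by as little as we wish, uniformly in $\mathcal M$ and $f$. We may therefore assume that each $\sigma_l$ is smooth with bounded second derivatives.

*Step 1: choosing the spectrum.* Let $I=[e^{-T\lambda_M},1]$. In $C(I)$, the convex set $\mathcal P(L,K,B)$ is at distance $E^*$ from $g$. By Hahn–Banach there is a signed measure $\nu$ of total variation one with $\int(g-p)\,d\nu\ge E^*$ for every $p$ in this set. Thus $\int|g-p|^2d|\nu|\ge(E^*)^2$.

For each $n$, choose $z_1,\dots,z_n$ in the interior of $I$ so that their empirical measures converge weakly to $|\nu|$. The polynomials in $\mathcal P(L,K,B_0)$ are uniformly bounded and have bounded degree, so they are equicontinuous. Therefore
$$\liminf_{n\to\infty}\ \inf_{p\in\mathcal P(L,K,B_0)}\frac1n\sum_{j=1}^n|p(z_j)-g(z_j)|^2\ge(E^*)^2.\tag{4}$$

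*Step 2: a hard graph.* Write $z_j=e^{-T\omega_j}$, so that $0<\omega_j<\lambda_M$. Give $Q=\{\pm1\}^n$ the uniform probability measure. Let $\xi_j$ be the $j$th coordinate, and let $\tau_j$ flip it. Define
$$\mathcal L_Qu=\sum_j\frac{\omega_j}2(u-u\circ\tau_j),\qquad D_ju=\frac{\xi_j}2(u-u\circ\tau_j),\qquad f=\frac1{\sqrt n}\sum_j\xi_j .$$
Run $\Phi$ on $f$ with $S=e^{-T\mathcal L_Q}$.

The monomial $\prod_{i\in A}\xi_i$ is an eigenvector of $S$ with eigenvalue $\prod_{i\in A}z_i$. The operator $D_j$ deletes $\xi_j$ from it if $j\in A$, and annihilates it otherwise. Hence $D_jS=z_jSD_j$, and
$$D_jy_l=P_l(z_jS)D_jx_{l-1}.$$
Since $y_l\circ\tau_j=y_l-2\xi_jD_jy_l$, Taylor's formula gives
$$D_jx_l=\sigma_l'(y_l)D_jy_l+O(|D_jy_l|^2).$$
The shift $S$ is a contraction in the supremum norm. So $P_l(z_jS)$ is bounded in that norm independently of $n$ and $j$. Starting from $D_jf=n^{-1/2}$, induction on $l$ yields
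$$\sqrt n\,D_jx_L=A_L(z_j)\cdots A_1(z_j)\mathbf 1+O(n^{-1/2}),\qquad A_l(z)=\sigma_l'(y_l)P_l(zS),\tag{5}$$
uniformly on $Q$ and in $j$.

Each $A_l$ is a polynomial in $z$ of degree less than $K$ that does not depend on $j$. Its values are linear maps between finite-dimensional $L^2$ spaces of vector-valued signals on $Q$. For $z\in[0,1]$, the operator $zS$ is self-adjoint with spectrum in $[0,1]$, so $\|A_l(z)\|\le\mathrm{Lip}(\sigma_l)\|P_l\|$. Since $\|\mathbf 1\|=1$,
$$p_n(z):=\langle\mathbf 1,A_L(z)\cdots A_1(z)\mathbf 1\rangle\in\mathcal P(L,K,B_0).$$

Now $\langle x_L,\xi_j\rangle=\langle\mathbf 1,D_jx_L\rangle$ and $\langle\mathbf h(\mathcal L_Q)f,\xi_j\rangle=g(z_j)/\sqrt n$. Bessel's inequality and (5) give
$$\|x_L-\mathbf h(\mathcal L_Q)f\|\ge\Big(\frac1n\sum_j|p_n(z_j)-g(z_j)|^2\Big)^{1/2}-O(n^{-1/2}).$$
By (4), this is at least $E^*-o(1)$.

*Step 3: back to a manifold.* Fix $n$ and apply Lemma 2 to $Q$. Choose $\lambda'$ with $\max_j\omega_j<\lambda'<\lambda_M$. Project $\tilde f$ onto the frequencies at most $\lambda'$ and normalize the result to obtain $f_\varepsilon$. By (i) and (ii), $\|f_\varepsilon-\tilde f\|\to0$.

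By (ii) and linearity, the extension $u\mapsto\tilde u$ commutes with every filter, up to an error that tends to zero. By (i), the same is true for each $\sigma_l$, since the discrepancy is bounded and supported on a set of vanishing measure. Each layer is Lipschitz in $L^2$, uniformly in $\varepsilon$. So the error of $\Phi$ on $(\mathcal M_\varepsilon,f_\varepsilon)$ converges to its error on $(Q,f)$. Letting $\varepsilon\to0$ and then $n\to\infty$ proves $E\ge E^*$. ∎

### B. Two Lemmas on Linear Networks

Put $\Lambda=\ln(LK)$ and $\Gamma=\min\{L,\ln(BLK)\}$, so that $R=LK^2\Gamma$. For $LK\ge3$ we have $1\le\Lambda\le\ln R\le2\Lambda$. We use three classical facts.

- **Markov's inequality [5].** If $\deg P<K$, then $\|P'\|\le2K^2\|P\|$. The matrix case follows by testing against unit vectors.
- **Bernstein's lemma [5].** A polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(s+\sqrt{s^2-1})^n$ at $x\in\mathbb C$, where $2s=|x-1|+|x+1|$.
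- **The two-constants theorem [14], for a slit disc.** Let $F$ be entire, with $|F|\le a$ on $[0,r]$ and $|F|\le b$ on $|z|=r$, where $0<a\le b$. Then
$$|F(z)|\le a\,(b/a)^{\frac32\sqrt{|z|/r}}\qquad(|z|\le r).\tag{6}$$
Indeed, $\zeta=\sqrt{z/r}$ maps the slit disc onto a half-disc. There the arc has harmonic measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi|\zeta|$.

**Lemma 3.** Let $LK\ge3$ and $B\ge1$. If $p\in\mathcal P(L,K,B)$ and $|p|\le2$ on $[0,1]$, then
$$|p(z)|\le2e^{5\sqrt{R|z|}}\qquad(z\in\mathbb C,\ |z|\le\Lambda^2/R).$$
The same bound holds for $p(1-z)$.

*Proof.* Suppose $\Gamma=L$, so that $R=(LK)^2$. Since $\deg p\le LK$, Bernstein's lemma gives $|p|\le2\cdot6^{LK}$ on $|z|=1$. Apply (6) with $r=1$.

Otherwise $\Lambda\le\Gamma=\ln(BLK)<L$. Take $r=\Gamma/(LK^2)$, which lies in $[\Lambda^2/R,1]$. Iterating Markov's inequality in the Taylor series at $0$ gives $\|P_l(z)\|\le\|P_l\|e^{2K^2|z|}$. Hence $|p|\le Be^{2\Gamma}\le e^{3\Gamma}$ on $|z|=r$. Apply (6) and use $\Gamma^2/r=R$.

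The statement for $p(1-z)$ follows from Lemma 1. ∎

The next lemma shows that the scale $\Lambda^2/R$ is attained. It is a nested form of Chebyshev iteration [6]. Write $\rho_\alpha(z)=\alpha/(\alpha+z)$. All distances below are in $C[0,1]$.

**Lemma 4.** There is an absolute constant $C_1$ such that the following holds for large $LK$ and all $B\ge1$. If $\alpha\ge\delta:=C_1\Lambda^2/R$, then $\rho_\alpha$ is within $(LK)^{-2}$ of $\mathcal P(L,K,B)$.

*Proof.* With $x=1-2z$ and $a=1+2\alpha$, we have $\rho_\alpha(z)=r_a(x):=(a-1)/(a-x)$. Let $w$ be a monomial $x^j$ or a Chebyshev polynomial $\mathsf C_j$, with $j\ge1$. Then
$$r_a(x)=q(x)\,r_{w(a)}(w(x)),\qquad q(x)=\frac{w(a)-w(x)}{a-x}\cdot\frac{a-1}{w(a)-1}.$$
The polynomial $q$ is the mean of $w'$ on $[x,a]$ divided by its mean on $[1,a]$. We have $w'\le w'(1)$ on $[-1,1]$ and $w'\ge w'(1)$ on $[1,a]$. Together with $w(x)\le1<w(a)$, this gives $0<q\le1$ on $[-1,1]$.

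Set $J=\min\{L,1+\lfloor\log_5B\rfloor\}$ and $m=\lfloor L/J\rfloor$. Apply the identity successively with $\mathsf C_{K-1}$, $x^m$ and $\mathsf C_J$. With $y=\mathsf C_{K-1}(x)$, we obtain
$$r_a(x)=p\cdot r_A\big(\mathsf C_J(y^m)\big),\qquad p=q_1(x)q_2(y)q_3(y^m),\qquad A=\mathsf C_J\big(\mathsf C_{K-1}(a)^m\big).$$
On $[-1,1]$ we have $0\le1-r_A\le2/A$. Hence $|r_a-p|\le2/A$.

Next we bound the gain. The polynomial $q_2$ is a convex combination of $1,y,\dots,y^{m-1}$. By Bernstein's lemma and Cauchy's estimate on the unit circle, the absolute values of the coefficients of $q_3$ sum to at most $J(1+\sqrt2)^{J-1}\le5^{J-1}\le B$. So $p$ is a combination of the polynomials $q_1(x)y^i$ with $i<mJ\le L$, and the total absolute weight is at most $B$. Each of these lies in $\mathcal P(L,K,1)$. By Lemma 1, $p\in\mathcal P(L,K,B)$.

It remains to bound $A$ from below. Since $A$ increases with $\alpha$, take $\alpha=\delta\le1$. Let $\theta=K\sqrt\delta$, so that $\theta^2=C_1\Lambda^2/(L\Gamma)$. Then $\mathsf C_{K-1}(a)\ge\cosh(\theta/2)$, and
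$$v:=m\ln\mathsf C_{K-1}(a)\ge c\,(L/J)\min\{\theta,\theta^2\}.$$
Also $\ln(2A)\ge J\operatorname{arccosh}(e^v)\ge J\max\{v,\sqrt v\}$.

If $\theta\ge1$, this is at least $cL\theta\ge c\sqrt{C_1}\Lambda$, because $\Gamma\le L$. If $\theta<1$, it is at least
$$c\max\{L\theta^2,\sqrt{JL}\,\theta\}=c\Lambda\max\{C_1\Lambda/\Gamma,\sqrt{C_1J/\Gamma}\}\ge c\sqrt{C_1}\Lambda,$$
because $\Gamma\le3\max\{J,\Lambda\}$. A large $C_1$ gives $2/A\le(LK)^{-2}$. ∎

To handle fractional delays, let $0<u<1$ and define
$$\psi_u(\zeta)=\int_0^\infty\rho_\alpha(\zeta)\,\frac{\sin\pi u}{\pi}\,\frac{\alpha^{u-1}}{1+\alpha}\,d\alpha\qquad(\zeta\ge0).$$
Euler's integral $\int_0^\infty\frac{\alpha^{u-1}}{\alpha+\zeta}d\alpha=\frac{\pi\zeta^{u-1}}{\sin\pi u}$ shows that this is an average with respect to a probability measure, and that
$$(1-\zeta)\psi_u(\zeta)=1-\zeta^u.\tag{7}$$
For $a>0$ we have $\rho_\alpha(az+b)=\frac{\alpha}{\alpha+b}\rho_{(\alpha+b)/a}(z)$. The distance to a convex set is a convex function. Lemma 4 therefore gives
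$$\operatorname{dist}\big(\psi_u(az+b),\mathcal P(L,K,B)\big)\le(LK)^{-2}\qquad(a>0,\ b\ge a\delta).\tag{8}$$

### C. Proofs of Proposition 1 and Theorem 2

By Theorem 1, we only need to consider $p\in\mathcal P(L,K,B)$. Let $\epsilon$ be the error of $p$ in (2). The zero polynomial has error at most $1$, so in the lower bounds we may assume $\epsilon\le1$.

*Proposition 1.* Let $z_M=e^{-T\lambda_M}$. The polynomial $p_*(z)=p(z_M+(1-z_M)z)$ satisfies the hypotheses of Lemma 3. The Schwarz lemma on $|z|\le1/R$ gives
$$|p_*(z)-p_*(0)|\le4e^5Rz\qquad(0\le z\le1/R).$$
The same bound is trivial on $[1/R,1]$. Take $z=(e^{-T\lambda}-z_M)/(1-z_M)\le e^{-T\lambda}$. Then $|p(e^{-T\lambda})-p(z_M)|\le4e^5Re^{-T\lambda}$, and the triangle inequality finishes the proof. ∎

*Lower bound in (a).* Apply Proposition 1 with $e^{-T\lambda}=1/(R\ln^2R)$, and use (1).

*Lower bound in (b).* Here $\hat h(\lambda)=1/(1+\lambda)$. Put $T_0=10^{-4}\Lambda^2/R$. If $T\ge T_0$, Proposition 1 with $e^{-T\lambda}=R^{-3}$ gives
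$$2E\ge\frac{T_0}{T_0+3\ln R}-\frac{4e^5}{R^2}\ge c\,\frac{\ln R}R .$$

If $T<T_0$, consider the entire function $F(\lambda)=1-(1+\lambda)p(e^{-T\lambda})$. It satisfies $F(-1)=1$, and $|F|\le10\epsilon$ on $[0,9]$. On $|\lambda|=9$ we have $|e^{-T\lambda}-1|\le18T_0$, so Lemma 3 gives $|F|\le21(LK)^{1/4}$. By (6) at $\lambda=-1$,
$$1\le210\,\epsilon\,(LK)^{1/4}.$$
Since $R\ge LK$, this is stronger than the required bound.

*Upper bound in (a).* We may assume $\tilde h(0)>0$. Put $(L',K')=(\lfloor L/2\rfloor,K)$ if $L\ge2$, and $(L',K')=(1,\lceil K/2\rceil)$ if $L=1$. In both cases
$$\mathcal P(L',K',1)\cdot\mathcal P(L',K',B/2)\subset\mathcal P(L,K,B/2).$$
Take $\delta$ from Lemma 4 for the parameters $(L',K',B/2)$. Then $\ln(1/\delta)\sim\ln R$. Let $\zeta=(z+\delta)/(1+\delta)\in[0,1]$.

For an integer $0\le j<L'(K'-1)$ and $0<u<1$, identity (7) reads
$$\zeta^{j+u}=\zeta^j-\zeta^j(1-\zeta)\psi_u(\zeta).$$
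Both $\zeta^j$ and $\zeta^j(1-\zeta)$ lie in $\mathcal P(L',K',1)$. By (8), $\zeta^{j+u}$ is within $C(LK)^{-2}$ of $\mathcal P(L,K,1+B/2)$.

Now integrate against $\tilde h(t)\,dt$, with $j+u=t/T$. By Assumption 1, the total weight is at most one and the times $t\ge TL'(K'-1)$ contribute $O(1/(LK))$. So $g(\zeta)$ is within $O(1/(LK))$ of $\mathcal P(L,K,1+B/2)$.

Let $\kappa=\tilde h(0)T/\ln R$. For $z\le\delta$, (1) gives $g(\zeta)=(1+o(1))\kappa$ and $0\le g(z)\le(1+o(1))\kappa$. For $z\ge\delta$, we have $z\le\zeta\le z+\delta$, so (1) gives
$$|g(\zeta)-g(z)|\le\frac{C\delta/z}{(1+\ln(1/\zeta))^2}.$$
This is $O(\ln^{-2}R)$ when $z\le\sqrt\delta$ and $O(\sqrt\delta)$ otherwise. Both are $o(\kappa)$.

Hence $g(\zeta)-\kappa/2$ approximates $g(z)$ within $(1/2+o(1))\kappa$ on $[0,1]$. The gain used is $1+B/2+\kappa/2\le B$, since $B\ge3$.

*Upper bound in (b).* Take $\delta$ from Lemma 4 for $(L,K,B/2)$. Set $T=\delta$ and $\zeta=e^{-T}z$, so that $g(z)=T/\ln(1/\zeta)$. Integrating (7) over $u$ gives
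$$g(z)=\frac{T}{1-e^{-T}}\,\rho_{e^T-1}(1-z)-T\int_0^1\psi_u(\zeta)\,du .$$
The function $\psi_u$ is convex and decreasing, so
$$0\le\psi_u(\zeta)-\psi_u(\zeta+\delta)\le\psi_u(0)-\psi_u(\delta)\le\delta^u.$$
Replacing $\zeta$ by $\zeta+\delta$ in the integral therefore costs at most $T/\ln(1/\delta)$.

Apply Lemma 4 to the first term and (8) to the second. The two prefactors sum to at most $2$, so the gain is at most $B$. The total error is at most
$$\frac{\delta}{\ln(1/\delta)}+\frac2{(LK)^2}\le C\,\frac{\ln R}R .\qquad∎$$

### D. Proof of Theorem 3

It suffices to prove the bound with $1-O(\eta)$ in place of $1-\eta$, for small $\eta$. Put
$$\tau^2=\frac{(1+3\eta)\ln N}T,\qquad W=[(1-\eta)\tau^2,(1+\eta)\tau^2].$$
Then $e^{-T\lambda}\le N^{-1-\eta}$ whenever $\lambda\ge\min W$.

*Step 1: a bounded signal with spectrum in $W$.* Choose finitely many smooth functions $0\le\chi_i\le1-\eta$ with disjoint supports and $\sum_i\int\chi_i^2\,d\mu\ge1-3\eta$. Take the supports so small that, near each one, there is a smooth $\varphi_i$ with $|\nabla\varphi_i|=1$. The distance to a nearby point outside the support will do. These choices do not depend on $N$.

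Let $u=\sum_i\chi_i\cos(\tau\varphi_i)$. By the Riemann–Lebesgue lemma, $\|u\|^2\to\frac12\sum_i\int\chi_i^2\,d\mu$. Since $|\nabla\varphi_i|=1$, the terms of order $\tau^2$ cancel each time $\mathcal L-\tau^2$ is applied. Hence $\|(\mathcal L-\tau^2)^ju\|=O(\tau^j)$ for every fixed $j$.

Let $u_0$ be the spectral projection of $u$ onto $W$. Outside $W$ we have $|\lambda-\tau^2|\ge c(\lambda+\tau^2)$. Taking $j=2d+1$ gives
$$\|(1+\mathcal L)^d(u-u_0)\|=O(1/\tau).$$
By the Sobolev embedding, $\|u-u_0\|_\infty\to0$. So for large $N$,
$$|u_0|\le1,\qquad\theta:=\|u_0\|^2\in[\tfrac12-2\eta,\tfrac12].$$

*Step 2: rounding to two values.* We use Lyapunov's convexity theorem [15] in the following form. On a nonatomic probability space, given $|u_0|\le1$ and finitely many integrable functions, some $\{\pm1\}$-valued function has the same integrals against them as $u_0$.

Apply it to the eigenfunctions with $\lambda_i\le\tau^4$. We obtain $s=u_0+u_1$ with values $\pm1$, where $u_1$ contains only frequencies above $\tau^4$. With $\kappa=\tilde h(0)/\tau^2$, (1) gives
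$$\|\mathbf h(\mathcal L)s-\kappa u_0\|\le(2\eta+o(1))|\kappa|.$$
Both $u_0$ and $s$ have mean zero, $\|s\|=1$, and $\langle u_0,s\rangle=\theta$. So $u_0$ is at distance $\sqrt{\theta-\theta^2}\ge\theta$ from $\operatorname{span}\{1,s\}$. Consequently
$$\operatorname{dist}\big(\mathbf h(\mathcal L)s,\operatorname{span}\{1,s\}\big)\ge(\tfrac12-4\eta-o(1))|\kappa|.\tag{9}$$

*Step 3: every network stays near this span.* Run a network on $s$, and put $b_l=\mathrm{Lip}(\sigma_l)\|P_l\|$. Every point-wise function of $s$ is affine in $s$. We can therefore define vectors $\alpha_l,\beta_l$ by $\alpha_0=0$, $\beta_0=1$ and
$$\alpha_l+\beta_ls=\sigma_l\big(P_l(1)\alpha_{l-1}+P_l(0)\beta_{l-1}s\big).$$
They satisfy $|\beta_l|\le b_1\cdots b_l$.

The shift fixes constants, and its eigenvalues on the frequencies of $s$ are at most $N^{-1-\eta}$. By Markov's inequality, the errors $e_l=\|x_l-\alpha_l-\beta_ls\|$ satisfy
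$$e_l\le b_le_{l-1}+2K^2N^{-1-\eta}\,b_1\cdots b_l .$$
Hence $e_L\le2BLK^2N^{-1-\eta}\le2N^{-\eta}=o(|\kappa|)$. Together with (9), this proves the bound for the input $s$.

Finally, choose a bandlimited $f$ with $\|f\|=1$ and $\|f-s\|\le N^{-2}$. Every admissible network is $N$-Lipschitz in $L^2$, and $\mathbf h(\mathcal L)$ is a contraction. Replacing $s$ by $f$ therefore changes the error by $O(1/N)=o(|\kappa|)$. ∎
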